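# The QRAM Query Complexity of Inexact Newton Steps for Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum interior point methods keep a scaled constraint matrix in quantum random access memory (QRAM) and read out a classical Newton step in each iteration. For the dual logarithmic barrier method, Wu, Sampourmahani, Mohammadisiahroudi and Terlaky show that relative error $0.1$ in the local norm is enough. They state a cost of $\tilde O(m\kappa^2)$ queries per step for an $m\times n$ matrix with condition number at most $\kappa$. We determine the optimal cost when the memory holds the entries and their partial sums of squares, and every access to the matrix is counted. For $n\ge 2m$, $\kappa\ge4$ and large $m$, it is
$$\min\{m^{3/2}\kappa,\ m^2+m\kappa,\ m^{3/2}\sqrt n\}$$
up to logarithmic factors. In this model the bound $m\kappa^2$ is therefore tight at $\kappa=\sqrt m$, unattainable for polynomially smaller $\kappa$, and improvable for polynomially larger $\kappa$. The result concerns one step. The lower bound does not cover algorithms that receive uncounted classical matrix–vector products during the solve.

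## 1 Introduction

Many quantum interior point methods (QIPMs), beginning with [16], compute each Newton step in three stages. They store a matrix in the data structure of Kerenidis and Prakash [15], apply a quantum linear system algorithm, and recover a classical vector by tomography. Their quantum cost is reported as a number of QRAM queries. We ask how small this number can be.

Wu, Sampourmahani, Mohammadisiahroudi and Terlaky [25] give the question a precise form for linear optimization (LO). Their dual method keeps its $O(\sqrt n)$ iteration bound whenever each step has relative error at most $0.1$ in the local norm. They meet this tolerance by tomography with Euclidean accuracy of order $1/\kappa$, where $\kappa$ is the condition number of the scaled matrix $AS^{-1}$. After appealing to iterative refinement to remove a Frobenius norm factor, they state a bound of $\tilde O(m\kappa^2)$ queries per step.

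Two other works are especially close to ours. Apers and Gribling [3] approximate the normal matrix spectrally with $\tilde O(\sqrt{mn})$ row queries, which is optimal in row queries. For dense data this gives a Newton step with $\tilde O(m^{3/2}\sqrt n)$ entry queries. Van Apeldoorn, Gilyén, Gribling and de Wolf [2] prove an $\Omega(m^{3/2}\sqrt n)$ entry-query bound for solving an LO problem, by composing majority, OR and majority. Their reduction uses inequalities and does not give a bound for a linear system.

Among further lower bounds, Chen and de Wolf [11] hide a string in slightly biased data to treat norm-constrained regression. Chen, Gilyén and de Wolf [10] prove an $\tilde\Omega(m^{3/2})$ bound for the top eigenvector. The recent tight bounds for linear systems in [9, 26] concern preparing or sampling from the solution. On the algorithmic side, iterative refinement lowers the required read-out precision by computing residuals classically [13], and Shao [23] samples leverage scores from a block encoding. We know of no earlier matching bounds in $m$, $n$ and $\kappa$ for a classical Newton step in the QRAM model.

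We prove that, for $n\ge2m$, $\kappa\ge4$ and large $m$, the complexity is
$$q(m,n,\kappa)=\min\{m^{3/2}\kappa,\ m^2+m\kappa,\ m^{3/2}\sqrt n\}\tag{1}$$
up to logarithmic factors. Thus the cost stops growing at $\kappa=\sqrt m$, resumes at $\kappa=m$, and stops again at $\kappa=\sqrt{mn}$. The third upper bound is that of [3]; we prove the other two and the matching lower bound. The main new ingredient is a query lower bound for deciding whether a real vector lies in a known subspace or is slightly shifted away from it.

Our model supplies the right-hand side for free and counts every access to the matrix. The lower bound also allows the final rescaling of the direction for free, as in [25]. It does not allow free classical products in the middle of the solve. Some restriction on these is necessary, because the conjugate gradient method needs only $O(\kappa)$ products and no queries.

Section 2 defines the model and collects the tools. Section 3 proves the bounds and compares them with earlier ones. Section 4 lists the remaining questions.

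## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_H=\sqrt{v^THv}$. The ratio of the largest to the smallest singular value of $B$ is $\kappa(B)$. The all-one vector is $e$, and $\circ$ is the entrywise product. A tilde hides powers of $\log(mn\kappa)$, and logarithms of the inverse accuracy and failure probability where these occur.

**Lemma 1 (Matrix Chernoff bounds [24]).** *Let $z_1,\dots,z_N\in\mathbb R^k$, $k\ge2$, be independent random vectors with $\|z_i\|^2\le R$, and let $W=\sum_i z_iz_i^T$.*

*(a) With probability at least $0.999$, $\|W\|=O(\|\mathbb EW\|+R\log k)$.*

*(b) If $\mathbb EW=I$ and $0<\epsilon<1$, then $\|W-I\|\le\epsilon$ except with probability $2k\exp(-\epsilon^2/(3R))$.*

### 2.2 Dual Newton Steps

Consider the problem $\max\{b^Ty: A^Ty+s=c,\ s\ge0\}$, where $A\in\mathbb R^{m\times n}$ has rank $m$. At an interior point with barrier parameter $\mu$, put
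$$S=\operatorname{diag}(s),\qquad B=S^{-1}A^T,\qquad H=B^TB,\qquad g=b/\mu-AS^{-1}e.$$
The Newton step is $\Delta y=H^{-1}g$. The proximity measure is $\delta=\|\Delta y\|_H=\|g\|_{H^{-1}}$.

**Definition 1.** A vector $\tilde y$ is an *acceptable step* if $\|\tilde y-\Delta y\|_H\le0.1\,\delta$. A vector is an *acceptable direction* if some real multiple of it is an acceptable step.

This is the tolerance used in [25, Section 3]. For $g\ne0$, an acceptable step satisfies $g^T\tilde y\ge0.9\delta^2>0$. Hence an acceptable direction can be turned into a positive multiple of an acceptable step without looking at $B$.

If $0.95H\preceq P\preceq1.05H$, then $P^{-1}g$ is an acceptable step, because $\|H^{1/2}P^{-1}H^{1/2}-I\|<0.1$.

### 2.3 QRAM Model and Quantum Subroutines

**Definition 2.** Let the entries of $B\in\mathbb R^{n\times m}$ belong to a known finite set $\Sigma\subset\mathbb R$. The memory has a cell for each entry. It also has a cell for each rectangle of consecutive rows and columns, holding the sum of the squared entries in that rectangle. A *query* reads one cell, possibly in superposition. Operations that do not depend on $B$ are free.

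Let $Q(m,n,\kappa)$ be the least $T$ with the following property. For every $\Sigma$ and $g$, some $T$-query algorithm returns an acceptable step with probability at least $2/3$ on every $B$ of rank $m$ with $\kappa(B)\le\kappa$.

This memory contains the trees of [15] for both $B$ and $B^T$. Our algorithms use only the trees for $B$.

**Lemma 2.** *Let $\alpha=\|B\|_F$.*

*(a) [15] The state $\alpha^{-1}\sum_{i,j}B_{ij}|i\rangle|j\rangle$ can be prepared with $O(\log(mn))$ queries.*

*(b) [12] Let $p$ be a real even polynomial of degree $d$ with $|p|\le1$ on $[-1,1]$. A unitary having $p(H^{1/2}/\alpha)$ as a block can be implemented with $O(d\log(mn))$ queries.*

*(c) [1] A $k$-dimensional pure state can be estimated to Euclidean error $\epsilon$, up to a global phase, with $\tilde O(k/\epsilon)$ controlled uses of a unitary preparing it and of its inverse.*

**Lemma 3.** *Let $M=p(H^{1/2}/\alpha)$ be as in Lemma 2(b), let $v$ be known, and let $0<\epsilon<1$. With $\tilde O(md/\epsilon)$ queries one can compute a vector $\operatorname{Read}(M,v,\epsilon)$ within distance $\epsilon\|v\|$ of $Mv$, with high probability.*

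*Proof.* Assume $v\ne0$ and put $w=Mv/\|v\|$. Using a control qubit, prepare a state whose flagged part is $(w,1)/\sqrt2\in\mathbb R^{m+1}$. This part has norm at least $1/\sqrt2$. Fixed-point amplitude amplification [12] therefore prepares its normalization, to any inverse polynomial error, with logarithmic overhead. Apply Lemma 2(c) with accuracy $\epsilon/10$, divide by the last coordinate, and take real parts. The last coordinate of the exact state is at least $1/\sqrt2$, so this recovers $w$ within $\epsilon$. ∎

### 2.4 Tools for Lower Bounds

Let $f$ be a nonconstant partial function on strings over a finite alphabet, with values in $\{0,1\}$. Write $Q(f)$ for its bounded-error quantum query complexity. The acceptance probability of a $T$-query algorithm is a sum of functions that each depend on at most $2T$ letters [5].

Let $\Delta_j[x,x']$ be $1$ if $x_j\ne x'_j$ and $0$ otherwise. The adversary bound $\operatorname{Adv}(f)$ is the maximum of $\|\Gamma\|/\max_j\|\Gamma\circ\Delta_j\|$ over nonzero symmetric matrices $\Gamma$ that vanish whenever $f(x)=f(x')$. It satisfies $Q(f)=\Theta(\operatorname{Adv}(f))$ with absolute constants [14, 18].

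The next lemma is the composition theorem of [14, 18]. We recall its proof to cover partial functions and unequal inner functions together.

**Lemma 4.** *If $F$ is a partial Boolean function of $K$ bits, then*
$$\operatorname{Adv}\big(F(f_1,\dots,f_K)\big)\ge\operatorname{Adv}(F)\min_i\operatorname{Adv}(f_i).$$

*Proof.* Let $a=\min_i\operatorname{Adv}(f_i)$. Let $Z_i$ be the off-diagonal block of an optimal matrix for $f_i$, scaled so that $\|Z_i\|=1$ and $\|Z_i\circ\Delta_j\|\le1/a$. Let $\Gamma$ be optimal for $F$. Form the matrix whose $(\beta,\beta')$ block is $\Gamma_{\beta\beta'}\bigotimes_iZ_i^{\beta_i\beta_i'}$, where $Z^{01}=Z$, $Z^{10}=Z^T$, and $Z^{00},Z^{11}$ are identities.

In the singular bases of the $Z_i$, this is a direct sum of principal submatrices of matrices with entries $\Gamma_{\beta\beta'}\prod_{i:\beta_i\ne\beta_i'}s_i$, where $s_i\in[0,1]$. Each of these is the entrywise product of $\Gamma$ with a positive semidefinite matrix of unit diagonal, so its norm is at most $\|\Gamma\|$. The top singular vectors give $\Gamma$ itself.

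Masking by letter $j$ of input $i$ replaces $\Gamma$ by $\Gamma\circ\Delta_i$ and $Z_i$ by $Z_i\circ\Delta_j$. The result is linear in the latter matrix, so the same argument bounds its norm by $\|\Gamma\circ\Delta_i\|/a$. ∎

We also need a direct sum bound for approximate recovery. Bounds of this kind are known [6], and the following version has a short proof.

**Lemma 5.** *Suppose $Q(f_i)\ge T$ for $i=1,\dots,K$. An algorithm that, with probability at least $0.6$, outputs $(f_1(x_1),\dots,f_K(x_K))$ with at most $K/16$ wrong bits makes $\Omega(KT)$ queries.*

*Proof.* The Gilbert–Varshamov bound gives a linear code $\mathcal C\subseteq\mathbb F_2^K$ with distance greater than $K/8$ and $|\mathcal C^\perp|\le2^{0.55K}$. A Hamming ball of radius $K/16$ has at most $2^{0.34K}$ points. Hence some $w$ has distance greater than $K/16$ from $\mathcal C^\perp$.

Define $F(\beta)=w\cdot\beta \bmod 2$ on $\mathcal C$. On this code, $(-1)^F$ is orthogonal to every character of degree at most $K/16$. Thus $Q(F)>K/32$. The given algorithm, followed by decoding, computes $F(f_1,\dots,f_K)$, and Lemma 4 applies. ∎

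## 3 Query Complexity of the Inexact Newton Step

We first give two algorithms, then two families of hard systems, and finally combine the bounds.

### 3.1 Upper Bounds

One query reveals $\|B\|_F$, so we may rescale and assume $\alpha=\|B\|_F=\sqrt m\,\kappa$. Since $\|B\|_F\le\sqrt m\,\kappa\,\sigma_{\min}(B)$, we then have $I\preceq H\preceq\alpha^2I$.

The first algorithm reads low-degree filters precisely and high-degree filters roughly. Its two passes follow the pattern of a multigrid cycle, or of the inverse chains of Peng and Spielman [21].

For odd $d\ge3$ and $x=\sin\theta$, consider the Dirichlet kernel
$$p_d(x)=\frac{\sin d\theta}{d\sin\theta}=\frac1d\sum_{|l|\le(d-1)/2}\cos2l\theta .$$
It is an even polynomial of degree $d-1$. On $[-1,1]$ it satisfies $|p_d(x)|\le1$ and $|xp_d(x)|\le1/d$. Since $1-\cos2l\theta\le2l^2x^2$, we also have $0\le1-p_d(x)^2\le d^2x^2$.

Put $\sigma_j=\alpha/3^j$, and let $J$ be the first index with $\sigma_J\le1/100$. Then $\sigma_j>1/300$ for $j\le J$. Define
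$$E_j=p_{3^j}(H^{1/2}/\alpha),\qquad \Phi_j=\sigma_j^2H^{-1}(I-E_j^2).$$
Lemma 3 applies to both matrices, with degree at most $2\cdot3^j$. They commute with $H$, and
$$\|E_j\|\le1,\qquad\|H^{1/2}E_j\|\le\sigma_j.\tag{2}$$

**Algorithm 1.** Let $\epsilon=c_0/J$, where $c_0>0$ is a small absolute constant.

1. Set $g_1=g$. For $j=1,\dots,J$, set $g_{j+1}=\operatorname{Read}(E_j,g_j,\epsilon/\sigma_j)$.
2. Set $y_{J+1}=0$. For $j=J,\dots,1$, set
$$y_j=\sigma_j^{-2}\operatorname{Read}(\Phi_j,g_j,\epsilon/\sigma_j)+\operatorname{Read}(E_j,y_{j+1},\epsilon/\sigma_j).$$
3. Return $y_1$.

**Proposition 1.** *With high probability, Algorithm 1 returns an acceptable step using $\tilde O(m^{3/2}\kappa)$ queries.*

*Proof.* A call at level $j$ costs $\tilde O(m3^j\sigma_j/\epsilon)=\tilde O(m\alpha)$ queries, and $J=O(\log(m\kappa))$. This gives the query bound.

Assume that all calls succeed, and write
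$$g_{j+1}=E_jg_j+a_j,\qquad y_j=\sigma_j^{-2}\Phi_jg_j+E_jy_{j+1}+a_j'.$$
Put $G_j=\|g_j\|_{H^{-1}}$ and $\gamma_j=\|g_j\|/\sigma_j$. Then
$$\|a_j\|\le\epsilon\gamma_j,\qquad\sigma_j\|a_j'\|\le\epsilon(300\gamma_j+\|y_{j+1}\|).\tag{3}$$
Initially $G_1=\delta$ and $\gamma_1\le3\delta$. From (2) and $H\succeq I$,
$$G_{j+1}\le G_j+\epsilon\gamma_j\quad(j\le J),\qquad\gamma_{j+1}\le3G_j+300\epsilon\gamma_j\quad(j<J).$$
For small $c_0$, induction gives $G_j\le2\delta$ and $\gamma_j\le7\delta$ throughout.

Let $\rho_j=y_j-H^{-1}g_j$. Substituting the definition of $\Phi_j$ gives
$$\rho_j=E_j\rho_{j+1}+E_jH^{-1}a_j+a_j',\qquad\|\rho_{J+1}\|\le2\delta.\tag{4}$$
Suppose $\|\rho_{j+1}\|\le3\delta$. Then $\|y_{j+1}\|\le5\delta$, so (3) gives $\sigma_j\|a_j'\|=O(\epsilon\delta)$, and (4) gives $\|\rho_j\|\le\|\rho_{j+1}\|+O(\epsilon\delta)$. Since $J\epsilon=c_0$ is small, downward induction shows that these bounds hold at every level.

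Finally, $\|H^{1/2}E_1\cdots E_{j-1}\|\le3\sigma_j$, including for $j=1$. Unrolling (4) in the local norm yields
$$\|\rho_1\|_H\le\sum_{j=1}^J\big(\|a_j\|+3\sigma_j\|a_j'\|\big)+\sigma_J\|\rho_{J+1}\|\le O(c_0\delta)+0.02\,\delta\le0.1\,\delta.\qquad∎$$

The second algorithm samples rows by leverage scores along a decreasing sequence of regularizations, a scheme used in [17, 19]. Each sample is obtained by applying a known preconditioner to one register of the matrix state. It costs $\tilde O(\kappa)$ queries, whereas inverting the block encoding would cost $\tilde O(\sqrt m\,\kappa)$.

**Proposition 2.** *With $\tilde O(m^2+m\kappa)$ queries one can compute, with high probability, a matrix $P$ with $0.95H\preceq P\preceq1.05H$, and hence an acceptable step.*

*Proof.* For $\lambda\ge0$, let $H_\lambda=H+\lambda I$. This is the Gram matrix of $B$ with the rows of $\sqrt\lambda I$ appended. Call the rows of the extended matrix $r_i^T$. We first show how to improve a known $P$ satisfying $H_\lambda/3\preceq P\preceq3H_\lambda$.

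Put $\pi_i=r_i^TP^{-1}r_i$ and $Z=\sum_i\pi_i=\operatorname{tr}(P^{-1}H_\lambda)\in[m/3,3m]$. Prepare the state of the extended matrix using Lemma 2(a). Apply the known contraction $\sqrt{(1+\lambda)/3}\,P^{-1/2}$ to its column register, as a block of a unitary. This succeeds with probability
$$\frac{(1+\lambda)Z}{3m(\kappa^2+\lambda)}\ge\frac1{9\kappa^2}.$$
Conditioned on success, measuring the row register gives $i$ with probability $\pi_i/Z$. Amplitude amplification thus gives one sample with $\tilde O(\kappa)$ queries. At the same cost, amplitude estimation gives a number $\tilde Z$ within $1\%$ of $Z$ [8].

Draw $N=O(m\log(m\kappa))$ independent samples $i_1,\dots,i_N$. Read their rows with $m$ queries each, and set
$$P'=\frac{\tilde Z}{N}\sum_{l=1}^N\frac{r_{i_l}r_{i_l}^T}{\pi_{i_l}}.$$
The vectors $\sqrt{Z/(N\pi_{i_l})}\,H_\lambda^{-1/2}r_{i_l}$ have squared norm at most $9m/N$, and their second moments sum to $I$. Lemma 1(b) with $\epsilon=0.03$ gives $0.95H_\lambda\preceq P'\preceq1.05H_\lambda$.

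Start with $\lambda=\alpha^2$ and $P=\alpha^2I$. The output for $\lambda$ is a valid input for $\lambda/2$. Once $\lambda\le1$, it is also a valid input for $\lambda=0$, because $H\succeq I$. There are $O(\log(m\kappa))$ stages, each costing $\tilde O(m(\kappa+m))$ queries. ∎

### 3.2 Lower Bound for Small Condition Numbers

We hide one bit in the sum of each row of a sign matrix. The Newton system amplifies these sums by a factor of order $\kappa$.

**Proposition 3.** *Let $k$ be even and sufficiently large, and let $\kappa\ge4$. Computing an acceptable direction for $2k\times2k$ matrices with $\kappa(B)\le\kappa$ requires $\Omega(\min\{k^2,\,k^{3/2}\kappa/\sqrt{\log k}\})$ queries.*

*Proof.* Put $\lambda=\kappa/4$. Let $t$ be the least positive even integer with $\lambda t\ge C\sqrt{k\log k}$, where $C$ is a large constant. For large $k$ we have $t\le k/2$. Deciding whether a vector in $\{\pm1\}^k$ has sum $t$ or $-t$ takes $\Omega(k/t)$ queries [20].

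Take $k$ such vectors, with sums $t\chi_i$, where $\chi\in\{\pm1\}^k$. Permute the entries of each vector independently at random, and use the results as the rows of a matrix $X$.

Let $v=e/\sqrt k$ and $\Pi=I-vv^T$. The second moment of a row of $X\Pi$ is permutation invariant, annihilates $v$, and has trace at most $k$. It is therefore at most $2\Pi$. By Lemma 1(a), $\|X\Pi\|\le\lambda t$ with probability at least $0.99$. Assume this event.

Put $D=vv^T+\lambda\Pi$ and
$$M=\frac{XD^{-1}}t=\frac{\chi}{\sqrt k}v^T+\frac{X\Pi}{\lambda t}.$$
The two terms have orthogonal row spaces, so $\|M\|^2\le2$. Define
$$B=\begin{pmatrix}\lambda I&-X/t\\0&D\end{pmatrix}=\begin{pmatrix}I&-M\\0&I\end{pmatrix}\begin{pmatrix}\lambda I&0\\0&D\end{pmatrix},\qquad g=\begin{pmatrix}0\\v\end{pmatrix}.$$
The triangular factor and its inverse have norm at most $2$. Hence the singular values of $B$ lie in $[1/2,\kappa/2]$. The squares of the entries of $B$ do not depend on the input, so each QRAM query can be simulated with $O(1)$ input queries.

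Since $B^T(0,v)=g$, we have $B\Delta y=(0,v)$ and $\delta=1$. An acceptable step $\tilde y=(\tilde y_1,\tilde y_2)$ thus satisfies $B\tilde y=(r_1,v+r_2)$ with $\|r_1\|^2+\|r_2\|^2\le0.01$. It follows that
$$\lambda\tilde y_1=\frac\chi{\sqrt k}+r_1+Mr_2,\qquad\|r_1+Mr_2\|^2\le0.03.$$
The signs of $\tilde y_1$ therefore differ from $\chi$ in at most $0.03k$ positions. Positive scaling preserves these signs, so an acceptable direction suffices. The overall success probability is at least $0.66$, and Lemma 5 gives $\Omega(k^2/t)$ queries. ∎

### 3.3 Lower Bound for Large Condition Numbers

To go beyond $m^2$, we place almost all rows in a known subspace and let a few rows deviate slightly from it. The subspace must have large codimension, so that the deviations carry many bits. It must also be expensive to test whether a row deviates.

Let $k=2^d$ and index coordinates by $\mathbb F_2^d$. The Walsh vectors $w_\omega(a)=k^{-1/2}(-1)^{\omega\cdot a}$ form an orthonormal basis of $\mathbb R^k$.

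**Lemma 6 (Rudelson and Vershynin [22]).** *There is a constant $c_1>0$ such that, for all large $k=2^d$, some set $\Lambda$ of $k/2$ frequencies satisfies*
$$\sum_{\omega\in\Lambda}\langle\xi,w_\omega\rangle^2\ge\|\xi\|^2/16$$
*for every $\xi$ with at most $c_1k/\log^4k$ nonzero entries.*

This is their restricted isometry theorem for a random quarter of the frequencies, with the set then enlarged to size $k/2$. Fix such a set $\Lambda$, and put
$$\ell=2d,\qquad\tau=\frac1{40\ell\sqrt k},\qquad V=\Big\{\sum_{\omega\in\Lambda}z_\omega w_\omega:\ |z_\omega|\le2\Big\}.$$
Let $0<h<\tau/(2\sqrt k)$. Choose a finite alphabet $\Sigma_0\subset[-\ell,\ell]$ such that every point of this interval is within $h$ of a letter.

For $\nu\notin\Lambda$ and $\beta\in\{0,1\}$, define $f_\nu(x)=\beta$ if $x\in\Sigma_0^k$ is within distance $h$ of $V+\beta\tau w_\nu$ in the maximum norm. The inner product with $w_\nu$ shows that the two cases are disjoint.

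We bound $Q(f_\nu)$ by choosing an input distribution whose characteristic function has bounded support. Fourier arguments for other real-valued oracles appear in [4].

**Lemma 7.** *We have $Q(f_\nu)=\Omega(k/\log^4k)$, uniformly in $\nu$, $h$ and $\Sigma_0$.*

*Proof.* Let $z_\omega$, $\omega\in\Lambda$, be independent with density proportional to $(\sin z/z)^\ell$. Put $x=\sum_{\omega\in\Lambda}z_\omega w_\omega$. The characteristic function $\varphi$ of $z_\omega$ is proportional to an $\ell$-fold convolution of the indicator of $[-1,1]$, so it vanishes outside $[-\ell,\ell]$.

The integral of $(\sin z/z)^\ell$ over $|z|\le1/\ell$ is at least $1/\ell$. Its integral over $|z|>2$ is at most $2^{2-\ell}/(\ell-1)$. Hence $\Pr(|z_\omega|>2)\le8/k^2$, and $x\in V$ with probability at least $1-4/k$.

Conditioned on $x\in V$, the $z_\omega$ remain independent and symmetric. Hoeffding's inequality then gives $\|x\|_\infty\le\ell-1$ except with probability $2k\exp(-(\ell-1)^2/4)$. Thus, with probability $1-o(1)$, rounding each coordinate of $x+\beta\tau w_\nu$ to the nearest letter gives an input with value $\beta$.

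Suppose that a $T$-query algorithm computes $f_\nu$ and that $2T\le c_1k/\log^4k$. For $t\in\mathbb R$, let $p(t)\in[0,1]$ be its acceptance probability on the rounding of $x+tw_\nu$, averaged over $x$. Then
$$p(\tau)-p(0)\ge1/3-o(1).\tag{5}$$
Moreover, $p$ is a finite sum of functions $p_I(t)=\mathbb E\,a_I\big((x+tw_\nu)_I\big)$, where $I$ is a set of at most $2T$ coordinates and $a_I$ is bounded and measurable.

At a vector $\xi$ supported on $I$, the characteristic function of $x_I$ equals $\prod_{\omega\in\Lambda}\varphi(\langle\xi,w_\omega\rangle)$. By Lemma 6, it vanishes unless $\|\xi\|\le R:=4\ell\sqrt k$. In particular, $x_I$ has a density $\rho_I$, and $p_I$ is continuous.

Let $\psi$ be an integrable function whose Fourier transform vanishes on $[-R,R]$. The integrable function
$$z\longmapsto\int\psi(t)\,\rho_I\big(z-t(w_\nu)_I\big)\,dt$$
has Fourier transform $\hat\rho_I(\xi)\hat\psi(\langle\xi,w_\nu\rangle)=0$, so it is zero. Integrating it against $a_I$ gives $\int\psi\,p_I=0$. Therefore the Fourier transform of $p$, as a distribution, is supported in $[-R,R]$.

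Bernstein's inequality [7] says that a bounded continuous function with this property satisfies $\|p'\|_\infty\le R\|p\|_\infty$. Hence $|p(\tau)-p(0)|\le R\tau=0.1$, which contradicts (5). ∎

We now embed many copies of these functions in one Newton system. The embedding must hide them from the stored sums of squares and keep the largest singular value small.

**Proposition 4.** *There is a constant $C_1$ with the following property. Let $k$ be a sufficiently large power of two, let $L\ge2$ be an integer, and let $\kappa\ge C_1k\sqrt L\log^{5/2}k$. Computing an acceptable direction for $(kL+4k)\times4k$ matrices with $\kappa(B)\le\kappa$ requires $\Omega(k^2\sqrt L/\log^4k)$ queries.*

*Proof.* Put $N=kL/2$, $K=k/4$ and $h=\tau/(3000\sqrt{Nk})$.

*The hidden bits.* Split the frequencies outside $\Lambda$ into $K$ pairs. Assign to each such frequency $\nu$ a group of $L$ inputs of $f_\nu$. We promise that exactly one of the $2L$ inputs of each pair has value $1$, and we call its frequency *marked*. The bit of a pair says which of its two frequencies is marked.

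Deciding which half of a $2L$-bit string contains its only $1$ has adversary bound at least $\sqrt L$, as an all-one off-diagonal block shows. By Lemmas 4, 5 and 7, recovering all but $K/16$ of the bits takes $\Omega(k^2\sqrt L/\log^4k)$ queries.

*Hiding the sums of squares.* Translate the coordinates of each input by an independent uniform element of $\mathbb F_2^d$. This changes only the signs of its Walsh coefficients. Let the translated inputs be the rows of $X\in\mathbb R^{N\times k}$. Obtain $Y\in\mathbb R^{2N\times4k}$ by replacing each entry $a$ of $X$ with the tile
$$\begin{pmatrix}a&a&\eta a'&\eta a'\\ \eta a'&-\eta a'&\eta a&\eta a\end{pmatrix},\qquad a'=\sqrt{\ell^2-a^2},$$
where each tile has its own independent uniform sign $\eta$.

Each row of a tile has squared norm $2\ell^2$, and each column has squared norm $\ell^2$. The sum of squares over a rectangle therefore depends on the input only through the tiles containing its four corners. So $O(1)$ input queries simulate any QRAM query to $Y$.

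*The norm of $Y$.* Grouping entries by their position in a tile splits $Y$ into eight $N\times k$ submatrices. Each has independent rows of squared norm at most $k\ell^2$.

In the six submatrices carrying the signs $\eta$, the second moment of a row is diagonal and at most $\ell^2I$. The other two equal $X$. The second moment of a random translate of an input $x$ is
$$\sum_\omega\langle x,w_\omega\rangle^2w_\omega w_\omega^T\preceq9I.$$
Since $N\ge k$, Lemma 1(a) gives $\|Y\|=O(\ell^{3/2}\sqrt N)$ with probability at least $0.99$. Assume this event.

*The system.* For $\nu\notin\Lambda$, let $u_\nu=w_\nu\otimes(1,1,0,0)^T/\sqrt2$. Let $U$ have these orthonormal columns, and put $\Pi=I-UU^T$. With $\gamma=3/(\sqrt2\,\tau)$ and $\lambda=\kappa/2$, define
$$B=\begin{pmatrix}\gamma Y\\UU^T+\lambda\Pi\end{pmatrix},\qquad g=Ue.$$
The lower block is known, so a query to $B$ also costs $O(1)$ input queries.

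Each row $x$ of $X$ produces two rows of $Y$. Their inner products with $u_\nu$ are $\sqrt2\langle x,w_\nu\rangle$ and $0$. Consequently,
$$\|\gamma YU-3Z\|\le3h\sqrt{Nk}/\tau=10^{-3},$$
where $Z$ has one entry $\pm1$ in each marked column, these entries lie in distinct rows, and all other entries are zero. For large enough $C_1$ we also have $\gamma\|Y\|\le10^{-3}\lambda$.

Let $B_0$ be $B$ with its upper block replaced by $3ZU^T$. For every $y$,
$$\|(B-B_0)y\|\le10^{-3}\big(\lambda\|\Pi y\|+\|U^Ty\|\big)\le0.002\,\|B_0y\|.$$
Hence $0.998^2H_0\preceq H\preceq1.002^2H_0$, where
$$H_0=B_0^TB_0=U(I+9Z^TZ)U^T+\lambda^2\Pi.$$
The lower block of $B$ gives $H\succeq I$, so the singular values of $B$ lie in $[1,\kappa]$.

*Decoding.* Let $y_0=H_0^{-1}g$. The coefficient $\langle u_\nu,y_0\rangle$ equals $0.1$ if $\nu$ is marked and $1$ otherwise. Thus $\|y_0\|_{H_0}^2=1.1K$. For an acceptable step $\tilde y$, the comparison of $H$ with $H_0$ gives
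$$\|\Delta y-y_0\|_{H_0}\le0.005\,\|y_0\|_{H_0},\qquad\|\tilde y-\Delta y\|_{H_0}\le0.101\,\|y_0\|_{H_0}.$$
Since $H_0\succeq I$, it follows that $\|\tilde y-y_0\|^2\le0.013K$.

In each pair, declare the frequency with the smaller value of $\langle u_\nu,\tilde y\rangle$ to be marked. Each wrong answer contributes at least $0.9^2/2$ to $\|\tilde y-y_0\|^2$, so fewer than $K/16$ answers are wrong. The rule is invariant under positive scaling. An acceptable direction therefore recovers the bits as required, with overall probability at least $0.66$. ∎

### 3.4 Per-iteration Complexity

We now combine the four propositions and realize the hard systems as Newton systems of LO problems.

**Theorem 1.** *There is a constant $m_0$ such that, for all $m\ge m_0$, $n\ge2m$ and $\kappa\ge4$, the complexity in Definition 2 satisfies*
$$\Omega\!\left(\frac{q(m,n,\kappa)}{\log^7m}\right)\le Q(m,n,\kappa)\le\tilde O\big(q(m,n,\kappa)\big),$$
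*where $q$ is given by (1). The lower bound holds even if only an acceptable direction is required. It holds for Newton systems at points with $\delta\le1/2$, with $b,c,y,s,\mu$ and a primal interior point given for free.*

*Proof.* Propositions 1 and 2 give the first two upper bounds. By [3, Theorem 3.1], $\tilde O(\sqrt{mn}/\epsilon)$ row queries give, with high probability, a matrix between $(1-\epsilon)H$ and $(1+\epsilon)H$. Taking $\epsilon=0.05$ and spending $m$ queries per row gives the third.

For the lower bound, observe that
$$q\le q_1+q_2,\qquad q_1=\min\{m^{3/2}\kappa,m^2\},\qquad q_2=\min\{m\kappa,m^{3/2}\sqrt n\}.$$
Proposition 3, with the largest even $k\le m/2$, gives $\Omega(q_1/\sqrt{\log m})$.

Next let $k$ be the largest power of two with $4k\le m$, and put
$$L=\left\lfloor\min\left\{\frac{\kappa^2}{C_1^2k^2\log^5k},\ \frac n{4k}\right\}\right\rfloor.$$
If $n\ge4m$ and $L\ge2$, Proposition 4 gives $\Omega(q_2/\log^7m)$. Otherwise $q_2=O(m^2\log^{5/2}m)$. Since also $q_2\le m^{3/2}\kappa$, we then have $q_2=O(q_1\log^{5/2}m)$, and the first bound suffices.

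It remains to pad these systems and exhibit the LO problems. In both constructions the singular values lie in a fixed interval that contains $1$ and whose endpoints have ratio $\kappa$. Extend $B$ to $B'=B\oplus I$ with $m$ columns, and set
$$A=\begin{pmatrix}B'^T&-B'^T&0\end{pmatrix}\in\mathbb R^{m\times n},\qquad b=(g,0),\qquad c=s=e,\qquad y=0.$$
The nonzero blocks use $2m$ columns in the first construction and $2(kL+m)\le n$ columns in the second. We have $\kappa(A)\le\kappa$, and a query to $A^T$ costs $O(1)$ queries to $B$.

Since $Ae=0$, the Newton system is $2B'^TB'\Delta y=b/\mu$. Dropping the added coordinates of an acceptable direction gives an acceptable direction for $(B,g)$. The choice $\mu=3\|g\|$ ensures $\delta\le1/2$.

Finally, $g=B^Tz$ for a vector $z$ that does not depend on the input, namely $(0,v)$ in the first construction and $(0,g)$ in the second. Pad $z$ with zeros and add $(1+\|z\|)e$. This gives a fixed $x^0>0$ with $Ax^0=b$. None of the data supplied for free depends on the hidden input. ∎

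**Corollary 1.** *Under the assumptions of Theorem 1, the following statements hold.*

*(a) With no bound on the condition number, computing $P$ with $0.95H\preceq P\preceq1.05H$ requires $\Omega(m^{3/2}\sqrt n/\log^7m)$ entry queries.*

*(b) The worst-case classical randomized query complexity of an acceptable step, with the same memory, is $\tilde O(Q(m,n,\kappa)^2)$.*

*Proof.* Such a matrix $P$ yields an acceptable step, so (a) follows by taking $\kappa=\sqrt{mn}$.

For (b), normalize as in Section 3.1. Sample $N=O(m\kappa^2\log m)$ rows $r_i$ with probabilities $\|r_i\|^2/\alpha^2$. The vectors $\alpha H^{-1/2}r_i/(\sqrt N\|r_i\|)$ have squared norm at most $\alpha^2/N$, and their second moments sum to $I$. By Lemma 1(b), the reweighted sample gives a suitable $P$. Alternatively, read the whole matrix. The classical cost is thus $\tilde O(\min\{m^2\kappa^2,mn\})$, and this minimum is at most $q^2$. ∎

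Part (a) shows that the algorithm of [3] is optimal for dense matrices in entry queries as well as in row queries, up to logarithmic factors. Table 1 compares Theorem 1 with the bound of [25].

| Range of $\kappa$ | Queries per step | Upper bound | Lower bound | Ratio of $m\kappa^2$ to the optimum |
|---|---|---|---|---|
| $4\le\kappa\le\sqrt m$ | $m^{3/2}\kappa$ | Proposition 1 | Proposition 3 | $\kappa/\sqrt m$ |
| $\sqrt m\le\kappa\le m$ | $m^2$ | Proposition 2 | Proposition 3 | $\kappa^2/m$ |
| $m\le\kappa\le\sqrt{mn}$ | $m\kappa$ | Proposition 2 | Proposition 4 | $\kappa$ |
| $\kappa\ge\sqrt{mn}$ | $m^{3/2}\sqrt n$ | [3] | Proposition 4 | $\kappa^2/\sqrt{mn}$ |

*Table 1. Query complexity of one acceptable step in the model of Definition 2, up to logarithmic factors.*

For fixed $\epsilon>0$, $4\le\kappa\le m^{1/2-\epsilon}$ and $n$ polynomial in $m$, the first row rules out an $\tilde O(m\kappa^2)$-query subroutine that sees the matrix only through this memory. In that range the factor $\sqrt m$ contributed by the Frobenius norm is necessary. A refinement scheme can remove it only by using some other access to the matrix.

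## 4 Conclusion

We determined, up to logarithmic factors, how many QRAM queries are needed for one Newton step at the tolerance of the inexact dual logarithmic barrier method. For $\kappa\le\sqrt m$, polynomial filtering with tomography is optimal, provided that the read-out precision varies with the filter. For larger $\kappa$, it is optimal to find $\tilde O(m)$ important rows and solve the resulting system classically.

Three questions remain open. The first is the trade-off between queries and exact classical matrix–vector products made during the solve. The second is the dependence on a tolerance that tends to zero. The third is the cost of a whole run: successive Newton systems share their data, so our lower bound cannot simply be multiplied by the number of iterations.
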